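# A REFLECTION PROOF OF THE SAMPLE-SIZE THRESHOLD FOR COVARIANCE PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why does it take exactly $d$ Gaussian samples per unit to identify the distribution of a random $d\times d$ covariance? Anonymous (2026) proved this threshold with a Laplace transform, continued analytically for one direction and annihilated by a differential operator for the other. We give a simpler proof of the full theorem. Fewer than $d$ vectors are always fixed by a reflection, so the action of a uniform orthogonal matrix on them does not reveal its determinant. The two signs of the determinant give smooth, compactly supported, rotationally invariant priors with the same observations. In the other direction, the law of $d$ samples determines the law of any number of samples, and the law of large numbers recovers the prior.

## 1 INTRODUCTION

Suppose each unit in a population has a hidden covariance, drawn from a common prior, and reports the empirical covariance of $N$ Gaussian samples. Before trying to learn the prior, one needs to know whether the law of these reports determines it. The main identifiability result of Anonymous (2026, Theorem 1) says that it does exactly when $N\ge d$. For smaller $N$, even smoothness, compact support and rotational invariance do not restore uniqueness.

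The threshold is also the number of vectors needed to span $\mathbb R^d$. *Can the theorem be read off from that fact?* We show that it can.

**Contributions.**

- For $N<d$, we write the indistinguishable priors as explicit random matrices and match their observations with one reflection. The argument uses no transform, differential operator or signed perturbation (Section 3.2, Proposition 3).
- For $N\ge d$, we replace analytic continuation by the law of large numbers, with no assumption on the prior (Section 3.1, Proposition 2).

**Related work.** We compare with the existing proof and draw on three older ideas.

*The transform proof.* Anonymous (2026, Appendices A and B) pass from empirical covariances to raw samples by sufficiency, and recognize the characteristic function of the samples as a Laplace transform of the prior. For $N\ge d$ they extend it to a complex tube and apply Fourier uniqueness to tilted measures. For $N<d$ they apply an invariant differential operator of order $N+1$ to a bump function, integrate by parts, and perturb a second density by the result. We keep their sufficiency step and characteristic-function formula for $N\ge d$, and prove both here. For related non-uniqueness questions about projections of measures, see Bélisle et al. (1997).

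*One-sample counterexamples.* Letac & Massam (2020, Theorem 4.2) show that one sample cannot distinguish a rotationally invariant prior from a suitable prior on multiples of the identity. The two-dimensional case also appears in Anonymous (2026, Appendix B.3). Our construction extends that case to every $N<d$ (Appendix B.3 below).

*Spherical sequences.* Recovering a mixing variance by the law of large numbers is a classical route to Schoenberg's theorem (Kelker, 1970; Kingman, 1972; Khoshnevisan, 2005). Dawid (1978) treats the extension of spherical matrix laws. Our argument for $N\ge d$ adapts these ideas, and we claim no novelty for its mechanism.

*The two components of the orthogonal group.* It is standard that the first $d-1$ columns of a Haar orthogonal matrix are independent of its determinant. Haar laws on the determinant components appear, for example, in the query-complexity argument of Zhou & Suzuki (2026). Our contribution is to turn this fact into indistinguishable covariance priors, a use we have not found in earlier work.

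## 2 PROBLEM SETUP AND THE THRESHOLD

Fix integers $d,N\ge1$. A *prior* is any Borel probability measure $\pi$ on the cone $\mathbb S^d_{++}$ of positive-definite symmetric matrices. Let

$$
C\sim\pi,\qquad x_1,x_2,\ldots\mid C\ \overset{\text{iid}}{\sim}\ \mathcal N(0,C),\qquad X_n=(x_1,\dots,x_n)\in\mathbb R^{d\times n},
\tag{1}
$$

and write $K_n\pi$ for the law of $X_nX_n^{\mathrm T}/n$.

**Observed:** the law $K_N\pi$ of the empirical covariance $C_e=X_NX_N^{\mathrm T}/N$.

**Known:** the model (1) and the integer $N$.

**Objective:** the prior $\pi$.

A prior is *rotationally invariant* (RI) if it is preserved by $C\mapsto UCU^{\mathrm T}$ for every $U\in O(d)$. It is *smooth* if it has a $C^\infty$ Lebesgue density on the space $\mathbb S^d$ of symmetric matrices.

**Theorem 1** (Identifiability threshold; Anonymous, 2026)**.** *If $N\ge d$, then $K_N\pi=K_N\pi'$ implies $\pi=\pi'$. If $N<d$, there are smooth RI priors $\pi\ne\pi'$ that have the same compact support in $\mathbb S^d_{++}$ and satisfy $K_N\pi=K_N\pi'$.*

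**Notation.** We write $I$ for the $d\times d$ identity, $\preceq$ and $\prec$ for the semidefinite and definite orders, and $\overset{\mathrm{law}}{=}$ for equality in distribution.

## 3 THE TWO SIDES OF THE THRESHOLD

Theorem 1 follows from the next two propositions, which are proved in Appendix B.

### 3.1 Enough samples

A linear statistic of any number of samples has a law that depends on its coefficients only through a $d\times d$ Gram matrix. Every such Gram matrix can already be produced with $d$ columns.

**Proposition 2** (From $d$ samples to all samples)**.** *If $N\ge d$ and $K_N\pi=K_N\pi'$, then $X_n$ has the same law under $\pi$ and $\pi'$ for every $n$, and $\pi=\pi'$.*

### 3.2 Too few samples

Let $Q_+$ and $Q_-$ be Haar orthogonal matrices conditioned to have determinant $+1$ and $-1$. Independently, draw $S\in\mathbb S^d$ from a smooth radial density supported in the Frobenius ball of radius $1/4$ about $I/2$. Thus $S$ is RI and $\frac14I\preceq S\preceq\frac34I$. Define

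$$
\boxed{\,C_\pm=(I+Q_\pm)(I+Q_\pm)^{\mathrm T}+S,\qquad \pi_\pm=\operatorname{Law}(C_\pm).\,}
\tag{2}
$$

The term $S$ serves only to make the priors smooth and the matrices positive definite.

**Proposition 3** (The determinant is invisible)**.** *The priors $\pi_+$ and $\pi_-$ are distinct, smooth, RI and compactly supported in $\mathbb S^d_{++}$, and $K_N\pi_+=K_N\pi_-$ for every $N<d$. The pair*

$$
\pi=\tfrac23\pi_++\tfrac13\pi_-,\qquad \pi'=\tfrac13\pi_++\tfrac23\pi_-
\tag{3}
$$

*has all these properties and also has equal supports.*

The samples involve $Q_\pm$ only through its action on $N$ vectors, which hides the sign. The prior retains the sign because $I+Q_-$ is always singular.

## 4 DISCUSSION AND LIMITATIONS

The larger simplification is in the negative half. The priors (2) are probability measures by construction, one pair serves every $N<d$, and the observations agree by a symmetry. In the positive half, we still use uniqueness of characteristic functions, as the original proof does. The holomorphic extension, identity theorem and exponential tilting are no longer needed.

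Like the original, our proof is qualitative and gives no rate of recovery. We do not reprove the separate results of Anonymous (2026) on expectation–maximization and posterior sampling.

## A STANDARD FACTS

Beyond linear algebra, basic integration and elementary properties of Gaussian vectors, we use three textbook facts.

1. A probability measure on a Euclidean space is determined by its characteristic function.
2. Averages of iid integrable random vectors converge almost surely to their mean.
3. Haar probability measure on $O(d)$ is invariant under left and right multiplication and is positive on nonempty open sets.

Conjugation preserves the determinant, and multiplication by a reflection reverses its sign. The third fact therefore gives, for every fixed $U\in O(d)$ and every fixed hyperplane reflection $R$,

$$
UQ_\pm U^{\mathrm T}\overset{\mathrm{law}}{=}Q_\pm,\qquad Q_+R\overset{\mathrm{law}}{=}Q_-.
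\tag{4}
$$

## B PROOF OF THEOREM 1

### B.1 Uniqueness for $N\ge d$: proof of Proposition 2

**From $C_e$ to $N$ samples.** Under $\pi$, the matrix $X_N$ has density

$$
p_\pi(X)=c_{d,N}\int(\det C)^{-N/2}\exp\!\big(-\tfrac12\operatorname{tr}(C^{-1}XX^{\mathrm T})\big)\,\pi(dC),
$$

where $c_{d,N}$ is the Gaussian normalizing constant. This is a Borel function of $XX^{\mathrm T}$. Hence $B=\{p_\pi>p_{\pi'}\}$ is an event determined by $C_e$, and the hypothesis gives $\int_B(p_\pi-p_{\pi'})\,dX=0$. So $B$ is a null set. Exchanging $\pi$ and $\pi'$ shows that $X_N$ has the same law under both.

**From $N$ samples to $n$.** Let $T\in\mathbb R^{d\times n}$. Given $C$, the variable $\operatorname{tr}(T^{\mathrm T}X_n)$ is centered Gaussian with variance $\operatorname{tr}(CTT^{\mathrm T})$. Since $N\ge d$, we can pad $(TT^{\mathrm T})^{1/2}$ with $N-d$ zero columns to get $V\in\mathbb R^{d\times N}$ with $VV^{\mathrm T}=TT^{\mathrm T}$. Under either prior,

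$$
\mathbb E\,e^{i\operatorname{tr}(T^{\mathrm T}X_n)}
=\mathbb E\,e^{-\frac12\operatorname{tr}(CTT^{\mathrm T})}
=\mathbb E\,e^{i\operatorname{tr}(V^{\mathrm T}X_N)}.
$$

The right side is the same for $\pi$ and $\pi'$. So $X_n$ has the same characteristic function, and hence the same law, under both.

**From all samples to $C$.** The law of large numbers, applied conditionally on $C$, gives $X_nX_n^{\mathrm T}/n\to C$ almost surely. This requires no moment of the prior. The single sequence $K_n\pi=K_n\pi'$ thus converges weakly to both $\pi$ and $\pi'$, so $\pi=\pi'$. $\square$

### B.2 Counterexamples for $N<d$: proof of Proposition 3

**The observations agree.** Let $Z,Z'$ be $d\times N$ standard Gaussian matrices, independent of each other and of $(Q_\pm,S)$, and set

$$
X_\pm=Z+Q_\pm Z+S^{1/2}Z'.
$$

Given $(Q_\pm,S)$, the columns of $X_\pm$ are iid $\mathcal N(0,C_\pm)$. Hence $X_\pm X_\pm^{\mathrm T}/N$ has law $K_N\pi_\pm$.

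Now condition on $(Z,Z',S)$ instead. Since $N<d$, the columns of $Z$ lie in a hyperplane through the origin, and the reflection $R$ in that hyperplane satisfies $RZ=Z$. By (4),

$$
Q_+Z=Q_+RZ\overset{\mathrm{law}}{=}Q_-Z.
$$

Thus $X_+$ and $X_-$ have the same conditional law, and $K_N\pi_+=K_N\pi_-$.

**The priors differ.** Taking determinants in $I+Q_-=Q_-(I+Q_-)^{\mathrm T}$ gives $\det(I+Q_-)=0$. So some unit vector $u$ satisfies $(I+Q_-)^{\mathrm T}u=0$, and then $u^{\mathrm T}C_-u=u^{\mathrm T}Su<1$. On the other hand, $(I+Q)(I+Q)^{\mathrm T}$ equals $4I$ at $Q=I$, so $C_+\succ I$ whenever $Q_+$ lies in a small neighborhood of $I$. Therefore

$$
\pi_-\{C\succ I\}=0<\pi_+\{C\succ I\}.
$$

**The priors are regular.** Each $\pi_\pm$ is the convolution of a probability measure with the $C_c^\infty$ density of $S$, so it is smooth. Its support lies in the compact set $\{\frac14I\preceq C\preceq5I\}\subset\mathbb S^d_{++}$. Conjugating $C_\pm$ by $U\in O(d)$ amounts to conjugating $Q_\pm$ and $S$, which preserves their joint law by (4) and independence. So $\pi_\pm$ is RI.

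The mixtures (3) inherit smoothness, invariance and the common observed law. Both have support $\operatorname{supp}\pi_+\cup\operatorname{supp}\pi_-$, and $\pi-\pi'=\frac13(\pi_+-\pi_-)\neq0$. This proves Proposition 3 and completes the proof of Theorem 1. $\square$

### B.3 The construction in the plane

This illustration is not needed for the proof. For $d=2$, the matrix $Q_+$ is a rotation through a uniform angle $\Theta$, and $Q_-=2uu^{\mathrm T}-I$ for a uniform unit vector $u$. Hence

$$
C_+=4\cos^2(\Theta/2)\,I+S,\qquad C_-=4uu^{\mathrm T}+S.
$$

One sample cannot tell a random isotropic scale from a fixed spike in a random direction. Up to scaling, and with $S$ replaced by a constant multiple of $I$, this is the planar example of Letac & Massam (2020) and Anonymous (2026).
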